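\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Proj}{\operatorname{Proj}}

\title{\LARGE\bf A Generalized Stopping Criterion for Real-Time MPC\\ of Plants without Exponentially Unstable Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stopping criteria for real-time model predictive control (MPC) that rest on a linear convergence rate prescribe more iterations as the condition number of the problem grows. This paper gives a criterion for any first-order method with a standard objective-value guarantee. It applies to linear-quadratic MPC of controllable plants with compact convex input constraints and no eigenvalue outside the closed unit disc. For a fixed horizon that is long enough for the initial state, the required solver accuracy is independent of both. More is true if the Jordan blocks on the unit circle have equal size, the horizon is adapted to the state, and the first input receives one extra projected gradient step. Then a number $m$ of fast gradient iterations that is independent of the state, the horizon, and the condition number gives global asymptotic stability, with a cost of at most $1+C/m$ times the infinite-horizon optimum. For the plain, cold-started projected gradient method with the adapted horizon, some fixed count gives a uniformly bounded cost ratio if and only if these blocks have equal size.
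\end{abstract}

\section{Introduction}

Model predictive control (MPC) handles constraints by solving an optimal control problem at every sampling instant. For linear plants and quadratic costs, the solution can be stored as a piecewise affine law~\cite{BM02}, but the storage becomes prohibitive for long horizons. The alternative is an online solver. First-order methods suit this role because their iterations are cheap. They must be stopped early, however, and a stopping criterion has to say how many iterations preserve stability.

Several such criteria are known. The work~\cite{Richter} certifies the open-loop accuracy of the fast gradient method (FGM), and~\cite{Rubagotti} proves stability for a dual method with tightened constraints. The authors of~\cite{Liao} derive explicit iteration bounds for the warm-started projected gradient descent method (PGDM) and FGM. A region of attraction is added in~\cite{Leung}, closed-loop cost bounds in~\cite{Kara1,Kara2}, and a diminishing horizon in~\cite{Kara1}. Closest to this paper, Fedorov\'a et al.~\cite{Fed} consider any solver with a linear rate $\kappa$, started from any guess bounded by $\gamma\|x\|_Q$. Their criterion is
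\begin{equation}\label{eq:old}
m>\log(2\bar\eta_1\gamma+2\bar\eta_2\gamma^2)/\log(1/\kappa),
\end{equation}
where $\bar\eta_1,\bar\eta_2$ are continuity constants of the value function.

The bounds in~\cite{Liao,Leung,Kara1,Kara2,Fed} all contain the factor $1/\log(1/\kappa)$. For a plant with integrators, a larger region requires a longer horizon $N$, and $\kappa$ then tends to one. For PGDM and the double integrator, this factor alone is of order $N^4$.

Other schemes are stable with very few iterations. They rely on a stored sequence that meets a terminal constraint~\cite{SMR}, on relaxed barrier functions~\cite{Feller}, on a particular warm start~\cite{VanParys}, or on contractivity and fast sampling~\cite{Chen}. We stay in the setting of~\cite{Fed}, where the initial guess need not carry any information.

We consider controllable plants with compact convex input constraints and spectral radius at most one. Let $r$ and $\bar r$ be the smallest and the largest size of a Jordan block on the unit circle. The contribution is threefold.
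(i) For a fixed, sufficiently long horizon, we give an accuracy threshold that is independent of the horizon and of the initial state. It removes the logarithmic factor from the counts for PGDM and FGM. If the spectral radius is one, it is optimal up to a constant factor in our solver class.
(ii) With a horizon adapted to the state, $O(N^{\bar r-r+1/2})$ iterations of FGM give global asymptotic stability.
(iii) If also $\bar r=r$, and the first input receives one extra gradient step, a constant number of iterations suffices. This case includes all Lyapunov stable plants and every chain of integrators.
In each case, the closed-loop cost is within a prescribed factor $1+\varepsilon$ of the infinite-horizon optimum. Table~\ref{tab} compares the resulting counts.

\begin{table}[htbp]
\centering\scriptsize
\renewcommand{\arraystretch}{1.2}
\caption{Order of the certified number of iterations per sample for the double integrator. The first two rows are lower estimates of the published bounds (Section~\ref{sec:case}).}
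\label{tab}
\begin{tabular}{|llcc|}
\hline
Reference & Horizon & PGDM & FGM\\ \hline\hline
\cite{Fed} & fixed & $N^4\log N$ & --\\
\cite{Liao} & fixed & $N^4\log N$ & $N^2\log N$\\
Theorem~\ref{thm:main}(i) & fixed & $N^4$ & $N^2$\\
Theorem~\ref{thm:main}(ii) & adapted & $N$ & $\sqrt N$\\
Theorem~\ref{thm:main}(iii) & adapted, extra step & $1$ & $1$\\
Theorem~\ref{thm:pg}(i) & adapted & $1$ & --\\ \hline
\end{tabular}
\end{table}

The proof sums Bellman residuals, as in relaxed dynamic programming~\cite{GR}, but it does not ask the value function to decrease at every step. A discrete inequality of Gagliardo--Nirenberg type~\cite{Nirenberg} takes the place of that requirement. State-dependent horizons appear in~\cite{SR}, and scheduling a time scale by the size of the state is a known idea in saturated control~\cite{Megretski}.

\textit{Notation:} The norm $\|\cdot\|$ is Euclidean and $\|x\|_Q^2=x^\top Qx$. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The constant $C$ depends only on the plant, the weights, the input set, and the Jordan basis fixed below. In the theorems it may also depend on the design parameters $\gamma$ and $\nu$. It never depends on the state, $N$, or $m$.

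\section{Preliminaries}

Consider the system
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t),\quad x(t)\in\mathbb R^n,\ u(t)\in\U,
\end{equation}
with stage cost $\ell(x,v)=\|x\|_Q^2+\|v\|_R^2$. The MPC problem is
\begin{equation}\label{eq:mpc}
\begin{aligned}
V_N(x)&=\min_{u\in\U^N}J_N(u;x),\\
J_N(u;x)&=\|x_N\|_P^2+\sum_{k=0}^{N-1}\ell(x_k,u_k),
\end{aligned}
\end{equation}
where $x_0=x$ and $x_{k+1}=Ax_k+Bu_k$.

\begin{assumption}\label{as:plant}
The data of~\eqref{eq:mpc} satisfy the following:
\begin{itemize}
\item $(A,B)$ is controllable and $Q,R$ are positive definite;
\item $P$ is the stabilizing solution of the discrete algebraic Riccati equation, with optimal feedback $v=Kx$;
\item $\U$ is compact and convex, with $0$ in its interior;
\item all eigenvalues of $A$ lie in the closed unit disc.
\end{itemize}
\end{assumption}
With bounded inputs, the last condition is necessary for every state to lie in the region of attraction, which~\cite[Assumption~2]{Fed} takes as a hypothesis.

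We denote the minimizer of~\eqref{eq:mpc} by $u^\star$ and the Hessian of $J_N(\cdot;x)$ by $H$. The matrix $\Gamma=[I\ 0\cdots0]$ selects the first input. Put
\[
L=\|H\|,\qquad L_0=\|\Gamma H\Gamma^\top\|,\qquad D=\operatorname{diam}\U .
\]
Let $V(x)$ be the infimum of $\sum_{k\ge0}\ell(x_k,u_k)$ over inputs in $\U$. Fix an open ellipsoid $\Omega=\{x:\|x\|_P^2<c_\Omega\}$ on which $Kx\in\U$. It is invariant under $A+BK$, and $V(x)=\|x\|_P^2$ on it.

\begin{proposition}[\cite{CM,SR}]\label{prop:clqr}
If $V(x)<\infty$, the infimum is attained by a unique sequence. Its trajectory enters $\Omega$ at a finite time $k^\star(x)$ and follows the feedback $K$ afterwards. For $N\ge k^\star(x)$, its first $N$ inputs form $u^\star$, and $V_N(x)=V(x)$.
\end{proposition}
For the last claim, note that all admissible sequences near this truncation also end in $\Omega$. The truncation is therefore a local, and hence the global, minimizer of $J_N$.

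Next, fix a complex basis, closed under conjugation, in which
\[
A=\operatorname{diag}(A_0,A_1,\dots,A_b),\qquad A_i=\lambda_i(I+Z)\quad(i\ge1).
\]
Here $A_0$ is Schur stable, $|\lambda_i|=1$, and $Z$ is the shift $(Zz)_l=z_{l-1}$, $(Zz)_1=0$, of size $r_i$. Let $r=\min r_i$ and $\bar r=\max r_i$. If $A$ is Schur stable, set $r=\bar r=1$. With $x^i_l$ the $l$-th coordinate of $x$ in block $i\ge1$, define
\begin{equation}\label{eq:T}
\begin{aligned}
\tau_i(x)&=\max_{1\le l\le r_i}|x^i_l|^{1/l},\\
\sigma(x)&=\max\{\|x\|,\tau_1(x)^{r_1},\dots,\tau_b(x)^{r_b}\},\\
T(x)&=\Big(1+\|x\|^2+\sum_{i=1}^b\tau_i(x)^{2r_i+1}\Big)^{\frac1{2r+1}}.
\end{aligned}
\end{equation}
The function $T$ will set the horizon, and $\sigma^2$ will set the loss that one step can tolerate. Since $r_i\ge r$, we have $T\lesssim(1+\sigma)^{1/r}$. Also, $\tau_i(Ax+Bv)\lesssim1+\tau_i(x)$ for $v\in\U$. Hence
\begin{align}
T(x)^{2r}&\lesssim\sigma(x)^2 &&\text{for }x\notin\Omega,\label{eq:Tsigma}\\
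T(Ax+Bv)&\lesssim T(x) &&\text{for }v\in\U.\label{eq:Tnext}
\end{align}

As $\|A^k\|\lesssim(1+k)^{\bar r-1}$, every block $H_{jk}$ of $H$ has norm $\lesssim N^{2\bar r-1}$. Thus
\begin{equation}\label{eq:L}
L_0\lesssim N^{2\bar r-1},\qquad L\lesssim N^{2\bar r}.
\end{equation}
If $A$ has an eigenvalue on the unit circle, then
\begin{equation}\label{eq:Llow}
L\asymp N^{2\bar r}.
\end{equation}
To see this, take a block with $r_i=\bar r$. By controllability, some vector $v$ has $(Bv)^i_1\ne0$. The complex input $u_k=\lambda_i^kv$, applied from $x_0=0$, gives $|x^i_{k,\bar r}|=\binom{k}{\bar r}|(Bv)^i_1|+O(k^{\bar r-1})$. Its Rayleigh quotient for $H$ is therefore $\gtrsim N^{2\bar r}$.

\section{Generalized Stopping Criterion}

We describe a solver by its guarantee on the objective value.

\begin{assumption}\label{as:solver}
At the state $x$, the solver starts from some $u^0\in\U^N$ with $\|u^0\|\le\gamma\|x\|$, where $\gamma\ge0$ is fixed. After $m$ iterations it returns $u^m\in\U^N$ with
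\begin{equation}\label{eq:solver}
J_N(u^m;x)-V_N(x)\le\beta_mL\,\|u^0-u^\star\|^2 .
\end{equation}
\end{assumption}
The cold start $u^0=0$ is allowed. As in~\cite{Fed}, a warm start can be scaled down to meet the bound on $u^0$.

\begin{example}[Projected Gradient Descent Method]\label{ex:pg}
The iteration $u^{j+1}=\Proj_{\U^N}(u^j-\nabla J_N(u^j;x)/L)$ satisfies~\eqref{eq:solver} with $\beta_m=1/(2m)$, from any starting point~\cite[Theorem~3.1]{BT}.
\end{example}

\begin{example}[Fast Gradient Method]
The accelerated version satisfies~\eqref{eq:solver} with $\beta_m=2/(m+1)^2$~\cite[Theorem~4.4]{BT}.
\end{example}

\begin{example}[Any Linearly Convergent Method]\label{ex:lin}
Suppose that $\|u^m-u^\star\|\le\kappa^m\|u^0-u^\star\|$, as in~\cite{Fed}. By Example~\ref{ex:pg}, appending one PGDM step gives~\eqref{eq:solver} with $\beta_{m+1}=\kappa^{2m}/2$.
\end{example}

In the first two examples, $\beta_m$ does not depend on $N$. To exploit this, we need to know how trajectories with bounded inputs scale. We begin with one Jordan block.

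\begin{lemma}\label{lem:chain}
Let $z_{k+1}=\lambda(I+Z)z_k+f_k$ in $\mathbb C^d$, with $d\le n$, $|\lambda|=1$, and $\|f_k\|\le\bar f$. For integers $M\ge d$, $0\le k\le M$, and $1\le l\le d$,
\begin{align}
|z_{k,l}|&\lesssim M^l\big(\bar f+\max_jM^{-j}|z_{0,j}|\big),\label{eq:chainA}\\
M^{d-l}|z_{k,l}|&\lesssim\frac1M\sum_{j=0}^{M-1}|z_{j,d}|+\bar fM^d.\label{eq:chainB}
\end{align}
\end{lemma}
\begin{proof}
The binomial formula gives
\[
z_{k,l}=\lambda^k\sum_{j<l}\binom kjz_{0,l-j}+O(\bar fk^l),
\]
which proves~\eqref{eq:chainA}. Let $\pi(k)=\sum_{j<d}\binom kjz_{0,d-j}$ and $h=\lfloor M/d\rfloor$. For each $a\in\{0,\dots,h-1\}$, interpolate $\pi$ at the points $a+jh$, $0\le j<d$. This bounds the coefficients of $s\mapsto\pi(hs)$ by a constant times $\sum_{j<d}|\pi(a+jh)|$. Averaging over $a$, the coefficients are $\lesssim M^{-1}\sum_{k<M}|\pi(k)|$.

The number $z_{0,d-j}$ is the $j$-th forward difference of $\pi$ at zero. Hence $M^j|z_{0,d-j}|$ obeys the same bound. Since $|\pi(k)|\le|z_{k,d}|+O(\bar fM^d)$, we obtain~\eqref{eq:chainB} for $k=0$. Then~\eqref{eq:chainA} extends it to all $k\le M$.
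\end{proof}

At a single instant, $\sigma(x)$ may be much larger than $\|x\|$. Along a trajectory, the two are comparable on average.

\begin{lemma}\label{lem:interp}
Every trajectory $(x_k)_{k\ge0}$ with inputs in $\U$ satisfies
\[
\sum_k\sigma(x_k)^2\lesssim\sum_k\|x_k\|^2,\quad
T(x_0)^{2r+1}\lesssim1+\sum_k\|x_k\|^2 .
\]
\end{lemma}
\begin{proof}
Fix a block $i$, and let $d=r_i$. We cut the time axis into consecutive windows. Suppose that a window starts at $k$, put $\tau=\tau_i(x_k)$, and choose $l$ with $|x^i_{k,l}|=\tau^l$. Let $\theta\in(0,1)$ be a constant, fixed below.

If $\theta\tau<d$, the window is $\{k\}$. Then $\tau$ is bounded, so both $\tau^{2d}$ and $\tau^{2d+1}$ are $\lesssim\tau^{2l}\lesssim\|x_k\|^2$.

Otherwise, the window has length $M=\lfloor\theta\tau\rfloor$. Let $\bar x$ be the mean of $\|x_j\|$ over it. By~\eqref{eq:chainB},
\[
M^{d-l}\tau^l\le C(\bar x+M^d)\le C\bar x+C\theta M^{d-l}\tau^l,
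\]
with $C\ge1$ independent of $\theta$. Taking $\theta=1/(2C)$ gives $\tau^d\lesssim\bar x$. By~\eqref{eq:chainA}, with $\lceil\tau\rceil$ in place of $M$, we have $\tau_i(x_j)\lesssim\tau$ throughout the window. Summing over the window,
\[
\sum_j\tau_i(x_j)^{2d}\lesssim\tau^{2d+1}\lesssim M\bar x^2\le\sum_j\|x_j\|^2 .
\]
Adding over all windows and blocks proves the first claim. The first window of each block gives the second.
\end{proof}

\begin{lemma}\label{lem:time}
For every $x\in\mathbb R^n$,
\begin{equation}\label{eq:VT}
1+V(x)\asymp T(x)^{2r+1},\qquad k^\star(x)\lesssim T(x).
\end{equation}
Moreover, $\|u^\star\|\lesssim\sigma(x)$ whenever $N\ge k^\star(x)$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:interp} gives the lower bound on $1+V$. The rest is proved in three steps.

First, we steer one block $i$, of size $d$, by an artificial complex input of modulus at most $\delta\in(0,1]$ that acts on its first coordinate. The states that can be steered to zero in $M\ge d$ steps form a compact convex set. On this set, the maximum of $\operatorname{Re}p^\top z$ is
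\[
\delta\sum_{j=0}^{M-1}|p_{j,1}|,\qquad p_j=(A_i^\top)^{j-M}p .
\]
After its coordinates are reversed, $(p_j)$ satisfies Lemma~\ref{lem:chain} with $\bar f=0$. By~\eqref{eq:chainB} at $k=M$, the maximum is $\gtrsim\delta\max_lM^l|p_l|$, where $p_l$ are the coordinates of $p$. On the other hand, for $M\ge\tau_i(x)$,
\[
\operatorname{Re}p^\top x^i\le d\,\frac{\tau_i(x)}M\max_lM^l|p_l| .
\]
By separation, $x^i$ can be steered to zero in $M_i\asymp(1+\tau_i(x))/\delta$ steps. By~\eqref{eq:chainA}, its norm stays $\lesssim M_i^{r_i}$.

Second, we do this in every block, leave the stable block unforced, and take real parts in the original coordinates. This gives a sequence $\zeta_{k+1}=A\zeta_k+w_k$ with $\zeta_0=x$, $\|w_k\|\lesssim\delta$, and $w_k=0$ for $k\ge\max_iM_i$. By controllability, there are matrices $F_j$ with $\sum_{j<n}A^{n-1-j}BF_j=A^{n-1}$. Apply to the plant the input
\[
u_k=\sum_{j<n}F_jw_{k-j},\qquad w_k=0\text{ for }k<0 .
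\]
After $n$ steps, each $w_k$ has had the same effect on the plant as on $\zeta$. Hence $u_k$ and $x_k-\zeta_k$ are fixed linear functions of $w_{k-n+1},\dots,w_k$. For a small constant $\delta$, all $u_k$ lie in $\U$, and
\[
V(x)\lesssim\|x\|^2+\sum_iM_i^{2r_i+1}\lesssim T(x)^{2r+1}.
\]

Third, along the optimal trajectory put $S_k=\sum_{j\ge k}\sigma(x_j)^2$. Lemma~\ref{lem:interp} gives $S_k\lesssim V(x_k)\lesssim T(x_k)^{2r+1}$. If $x_k\notin\Omega$, then~\eqref{eq:Tsigma} yields
\[
S_k-S_{k+1}=\sigma(x_k)^2\gtrsim S_k^{2r/(2r+1)} .
\]
By concavity, $S_k^{1/(2r+1)}$ drops by at least a positive constant at each such step. Therefore $k^\star(x)\lesssim T(x)$.

For the last claim, $\|u^\star\|^2\lesssim V(x)\lesssim\|x\|^2$ on $\Omega$. Outside $\Omega$, we have $\|u^\star\|^2\lesssim k^\star(x)+1\lesssim T(x)\lesssim\sigma(x)^2$.
\end{proof}

By~\eqref{eq:Tnext}, \eqref{eq:VT}, and Proposition~\ref{prop:clqr}, there is $C_0\ge2$ such that $N\ge C_0T(x)$ implies $N\ge k^\star(x)$ and
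\begin{equation}\label{eq:exact}
V_N(x)=V(x),\quad V_{N-1}(Ax+Bv)=V(Ax+Bv)
\end{equation}
for all $v\in\U$. For comparison, the usual sublevel-set estimate~\cite{Limon}, with the terminal weight kept at $P$, needs $N$ proportional to the optimal cost, that is, to $T(x)^{2r+1}$.

We measure an applied input $v\in\U$ by its loss
\[
\Delta(x,v)=\ell(x,v)+V(Ax+Bv)-V(x).
\]
For $u\in\U^N$, we also define the \emph{corrected input}
\begin{equation}\label{eq:corr}
\hat v(u)=\Proj_\U\big(\Gamma u-\Gamma\nabla J_N(u;x)/L_0\big).
\end{equation}
This is an ordinary block-coordinate gradient step. It prevents a large objective gap from being concentrated in the input that is applied.

\begin{lemma}\label{lem:loss}
Let $N\ge C_0T(x)$, $u\in\U^N$, and $G=J_N(u;x)-V_N(x)$. Then
\[
\Delta(x,\Gamma u)\le G,\qquad
\Delta(x,\hat v(u))\le\min\{G,\,2D\sqrt{L_0G}\}.
\]
\end{lemma}
\begin{proof}
We have $J_N(u;x)\ge\ell(x,\Gamma u)+V_{N-1}(Ax+B\Gamma u)$, so~\eqref{eq:exact} gives the first bound. The step~\eqref{eq:corr} does not increase $J_N$. Hence $\Delta(x,\hat v)\le G$ as well, where $\hat v=\hat v(u)$.

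Write $v^\star=\Gamma u^\star$, $g^\star=\Gamma\nabla J_N(u^\star;x)$, and $g=\Gamma\nabla J_N(u;x)$. Apply the first bound to the sequence $u^\star$ with its first input replaced by $v\in\U$. This gives
\begin{equation}\label{eq:one}
\Delta(x,v)\le\langle g^\star,v-v^\star\rangle+\tfrac{L_0}2\|v-v^\star\|^2 .
\end{equation}
Optimality of $u^\star$ implies $G\ge\frac12\|u-u^\star\|_H^2$. Since $\|\Gamma H^{1/2}\|^2=L_0$,
\begin{equation}\label{eq:grad}
\|g-g^\star\|=\|\Gamma H(u-u^\star)\|\le\sqrt{2L_0G}.
\end{equation}
The projection in~\eqref{eq:corr} gives $\langle g,\hat v-v^\star\rangle\le L_0\langle\Gamma u-\hat v,\hat v-v^\star\rangle$. Insert this and~\eqref{eq:grad} into~\eqref{eq:one}, and complete the square:
\begin{align*}
\Delta(x,\hat v)&\le D\sqrt{2L_0G}+\tfrac{L_0}2\|\Gamma u-v^\star\|^2\\
&\le D\sqrt{2L_0G}+\tfrac12L_0D^2 .
\end{align*}
If $G\ge L_0D^2$, this is at most $2D\sqrt{L_0G}$. Otherwise, $\Delta(x,\hat v)\le G\le D\sqrt{L_0G}$.
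\end{proof}

The next lemma allows a loss of order $\sigma^2$. Such a loss may exceed the stage cost, so $V$ may increase at individual steps.

\begin{lemma}\label{lem:sum}
There is $c_1>0$ with the following property. Let $\varepsilon\in(0,1]$, and let a trajectory of~\eqref{eq:sys} satisfy
\begin{equation}\label{eq:target}
\Delta(x(t),u(t))\le c_1\varepsilon\,\sigma(x(t))^2
\end{equation}
for all $t<s$. Then
\[
\mathcal J_s:=\sum_{t<s}\ell(x(t),u(t))+V(x(s))\le(1+\varepsilon)V(x(0)).
\]
\end{lemma}
\begin{proof}
Continue the trajectory optimally from time $s$. Its total cost is $\mathcal J_s<\infty$, so Lemma~\ref{lem:interp} gives $\sum_{t<s}\sigma(x(t))^2\le C\mathcal J_s$. The losses telescope. With $c_1=1/(2C)$,
\[
\mathcal J_s-V(x(0))=\sum_{t<s}\Delta(x(t),u(t))\le\tfrac\varepsilon2\mathcal J_s .
\]
Finally, $(1-\varepsilon/2)^{-1}\le1+\varepsilon$.
\end{proof}

\begin{theorem}[Generalized stopping criterion]\label{thm:main}
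Let Assumptions~\ref{as:plant} and~\ref{as:solver} hold. There is a constant $\nu_0$, and for each $\nu\ge\nu_0$ a constant $c>0$, both independent of the state, the horizon, and the algorithm, with the following property. Let $\varepsilon\in(0,1]$, and let one of these rules be used at all times $t$.
\begin{itemize}
\item[(i)] The horizon $N\ge\nu T(x(0))$ is fixed, $u(t)=\Gamma u^m$, and
\[
\beta_mL\le c\,\varepsilon .
\]
\item[(ii)] The horizon is $N=\lceil\nu T(x(t))\rceil$, $u(t)=\Gamma u^m$, and
\[
\beta_mN^{2(\bar r-r)+1}\le c\,\varepsilon .
\]
\item[(iii)] The plant has $\bar r=r$, the horizon is $N=\lceil\nu T(x(t))\rceil$, $u(t)=\hat v(u^m)$, and
\[
\beta_m\le c\,\varepsilon^2 .
\]
\end{itemize}
Then
\begin{equation}\label{eq:cost}
\sum_{t=0}^\infty\ell(x(t),u(t))\le(1+\varepsilon)V(x(0)).
\end{equation}
Under (ii) and (iii), the origin is globally asymptotically stable. Under (i), with $N>\nu$, it is asymptotically stable and attracts the set $\{x:\nu T(x)\le N\}$.
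\end{theorem}

\begin{proof}
We first verify~\eqref{eq:target} at any state $x$ with $N\ge C_0T(x)$. Take $c\le1$, and let $G$ be the objective gap of $u^m$. Assumption~\ref{as:solver} and Lemma~\ref{lem:time} give
\begin{equation}\label{eq:G1}
G\lesssim\beta_mL\,\sigma(x)^2 .
\end{equation}
Since $\|u^0-u^\star\|^2\le ND^2$, the bound~\eqref{eq:L} also gives
\begin{equation}\label{eq:G2}
G\lesssim\beta_mN^{2\bar r+1}.
\end{equation}

Under (i), Lemma~\ref{lem:loss} and~\eqref{eq:G1} yield $\Delta\lesssim c\varepsilon\sigma^2$. The same holds under (ii) and (iii) if $x\in\Omega$, because $N$ and $L$ are bounded there.

Now let $x\notin\Omega$. Under (ii) and (iii), we have $N^{2r}\lesssim\sigma(x)^2$ by~\eqref{eq:Tsigma}. Under (ii), \eqref{eq:G2} therefore gives
\[
\Delta\le G\lesssim c\varepsilon N^{2r}\lesssim c\varepsilon\sigma^2 .
\]
Under (iii), Lemma~\ref{lem:loss}, \eqref{eq:L}, and~\eqref{eq:G2} give
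\[
\Delta\lesssim\sqrt{N^{2r-1}\,\beta_mN^{2r+1}}=\sqrt{\beta_m}\,N^{2r}\lesssim\sqrt c\,\varepsilon\sigma^2 .
\]
In all cases, a sufficiently small $c$ implies~\eqref{eq:target}.

Next, we check that $N\ge C_0T(x(t))$ at all times. Under (ii) and (iii), it is enough that $\nu_0\ge C_0$. Under (i), we use induction. If the inequality holds for all $t<s$, Lemma~\ref{lem:sum} gives $V(x(s))\le2V(x(0))$. By~\eqref{eq:VT}, $T(x(s))\le C_1T(x(0))$, where $C_1\ge1$ does not depend on $\gamma$ or $\nu$. The choice $\nu_0=C_0C_1$ closes the induction.

Lemma~\ref{lem:sum} now applies for every $s$, which proves~\eqref{eq:cost}. Hence $x(t)\to0$ and $\|x(t)\|_Q^2\le2V(x(0))$. As $V(x)=\|x\|_P^2$ near the origin, the origin is also stable.
\end{proof}

Under (iii), $m=O(1/\varepsilon)$ iterations of FGM, or $O(1/\varepsilon^2)$ of PGDM, suffice on all of $\mathbb R^n$. For a solver from Example~\ref{ex:lin}, the rule reads $m\ge1+\log(C/\varepsilon)/\log(1/\kappa)$. This has the form of~\eqref{eq:old}, with a numerator that is valid globally. Under (ii), $m$ depends on the current horizon, which never exceeds a constant multiple of the initial one. In both rules, $L$ and $L_0$ may be replaced by upper bounds of the orders in~\eqref{eq:L}, so no eigenvalues are needed online.

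Rule (i) cannot be improved using Assumption~\ref{as:solver} alone.

\begin{proposition}\label{prop:tight}
Let Assumption~\ref{as:plant} hold, and let $A$ have an eigenvalue on the unit circle. There is $C$ with the following property. For every fixed $N\ge n$ and every $\beta_m\ge C/L$, some cold-started solver satisfies~\eqref{eq:solver}, but $u(t)=\Gamma u^m$ does not make the origin asymptotically stable.
\end{proposition}
\begin{proof}
Let $A\xi=\lambda\xi$ with $|\lambda|=1$, and let $E$ be the real span of $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$. Nonzero free trajectories in $E$ are bounded and bounded away from zero. Take one that stays in $\Omega$; it may be arbitrarily small. At each of its states $x$,
\[
\|u^\star\|^2\ge\sum_{k<n}\|K(A+BK)^kx\|^2\gtrsim\|x\|^2 .
\]
Indeed, if the sum vanished at some $x\in E$, the Cayley--Hamilton theorem would give $A^kx=(A+BK)^kx\to0$, and so $x=0$.

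The sequence that starts with zero and then follows $K$ is admissible. Its objective gap is $\|x\|_Q^2+\|Ax\|_P^2-\|x\|_P^2\lesssim\|x\|^2$. For large $C$, a solver may therefore return this sequence at these states, and $u^\star$ elsewhere. The closed loop then stays on the free trajectory.
\end{proof}

For PGDM, the correction~\eqref{eq:corr} can be omitted, and the condition $\bar r=r$ is exactly what a fixed count requires.

\begin{theorem}[Plain PGDM]\label{thm:pg}
Let Assumptions~\ref{as:plant} and~\ref{as:solver} hold, and let $\nu\ge\nu_0$. Use the horizon $N=\lceil\nu T(x(t))\rceil$, run a fixed number $m$ of PGDM iterations, and apply $u(t)=\Gamma u^m$.
\begin{itemize}
\item[(i)] If $\bar r=r$, there is $C$ such that, for every $m\ge C^{2r+1}$, the origin is globally asymptotically stable and~\eqref{eq:cost} holds with $\varepsilon=Cm^{-1/(2r+1)}$.
\item[(ii)] If $\bar r>r$ and $u^0=0$, then for every $m$ the ratio of the closed-loop cost to $V(x(0))$ is unbounded over $x(0)\ne0$.
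\end{itemize}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:sum}, it suffices to show $\Delta\lesssim m^{-1/(2r+1)}\sigma^2$ for $m\ge2$. On $\Omega$, this follows from~\eqref{eq:G1}. Let $x\notin\Omega$, and put
\[
v_j=\Gamma u^j,\quad g_j=\Gamma\nabla J_N(u^j;x),\quad \phi_j=\langle g^\star,v_j-v^\star\rangle .
\]
By~\eqref{eq:grad} and~\eqref{eq:G2}, for $j\ge m/2$ we have $\|g_j-g^\star\|\le\delta$, where $\delta\asymp N^{2r}/\sqrt m$. Since $v_{j+1}=\Proj_\U(v_j-g_j/L)$, every $y\in\U$ satisfies
\begin{align*}
\tfrac2L\langle g_j,v_{j+1}-y\rangle\le{}&\|v_j-y\|^2-\|v_{j+1}-y\|^2\\
&-\|v_{j+1}-v_j\|^2 .
\end{align*}
The choice $y=v_j$ gives $\phi_{j+1}\le\phi_j+\delta^2/(4L)$. The choice $y=v^\star$, summed over the last $k\le m/2$ iterations, shows that one of $\phi_{m-k+1},\dots,\phi_m$ is at most $\delta D+LD^2/(2k)$. Hence
\[
\phi_m\le\delta D+\frac{LD^2}{2k}+\frac{(k-1)\delta^2}{4L}.
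\]
With $k=\min\{\lceil LD/\delta\rceil,\lfloor m/2\rfloor\}$, we obtain
\[
\phi_m\lesssim\delta+L/m\lesssim N^{2r}/\sqrt m .
\]
Furthermore, $H\succeq2\lambda_{\min}(R)I$ and~\eqref{eq:G2} imply
\[
\|v_m-v^\star\|^2\lesssim\min\{1,N^{2r+1}/m\}\le Nm^{-1/(2r+1)} .
\]
Inserting both bounds into~\eqref{eq:one} gives $\Delta\lesssim N^{2r}m^{-1/(2r+1)}$. The claim follows from~\eqref{eq:Tsigma}.

(ii) We first show that the applied input tends to zero as $\|x\|\to\infty$, and hence $N\to\infty$. By~\eqref{eq:T}, $\|x\|\lesssim N^{r+1/2}$ and $\tau_i\lesssim N^{(2r+1)/(2r_i+1)}$. Since $\bar r\ge r+1$,
\[
\max_{k\le N}\|A^kx\|\lesssim\|x\|+\sum_i\sum_{l=1}^{r_i}N^{r_i-l}\tau_i^l=o(N^{\bar r}).
\]
Let $\|u\|_\infty=\max_k\|u_k\|$. It follows that $\|\nabla J_N(0;x)\|_\infty=o(N^{2\bar r})$. Also, $\|Hu\|_\infty\lesssim N^{2\bar r}\|u\|_\infty$. Projection onto $\U$ does not increase the norm of an input, so~\eqref{eq:Llow} gives $\|u^{j+1}\|_\infty\lesssim\|u^j\|_\infty+o(1)$. For fixed $m$, this proves $\|u^m\|_\infty\to0$.

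Now choose a block with $r_i=r$. Start with $x^i_r=s\ge1$, the same value in the conjugate block if there is one, and all other coordinates zero. By~\eqref{eq:VT}, $V(x(0))\lesssim s^{2+1/r}$. As long as $|x^i_r|\ge s/2$, the inputs are bounded by some $\omega_s>0$, with $\omega_s\to0$ as $s\to\infty$. During this time, $|x^i_r(t)|\ge s-C\omega_st^r$. The phase thus lasts $\gtrsim(s/\omega_s)^{1/r}$ steps, and the cost ratio is $\gtrsim\omega_s^{-1/r}$.
\end{proof}

\section{Case Study}\label{sec:case}

We compare the criteria analytically on the double integrator
\[
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad
B=\begin{bmatrix}0.5\\1\end{bmatrix},\quad \U=[-1,1],
\]
with $Q=I$ and $R=1$. Here $r=\bar r=2$. With position $x_1$ and velocity $x_2$,
\[
T(x)\asymp1+|x_1|^{1/2}+|x_2| .
\]
Reaching $\Omega$ in $k$ steps requires $|x_2|\lesssim1+k$ and $|x_1|\lesssim1+k^2$. For large states, no horizon of smaller order than $T(x)$ can therefore bring the terminal state into $\Omega$. We take $N\asymp T(x(0))$.

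The smallest eigenvalue $\mu$ of $H$ lies between $2R$ and $2(R+B^\top PB)$, while $L\asymp N^4$ by~\eqref{eq:Llow}. For PGDM, with $\kappa=1-\mu/L$, this gives $1/\log(1/\kappa)\asymp N^4$.

In~\eqref{eq:old}, $\bar\eta_1$ must be at least a fixed multiple of the local Lipschitz constant of the value function on the certified region. By~\eqref{eq:VT}, $V$ grows from zero to order $N^5$ along a segment of length of order $N$ on the velocity axis. Hence $\bar\eta_1\gtrsim N^4$. The constant $\gamma$ of~\cite{Fed} also bounds $\|u^\star\|/\|x\|_Q$, so it is bounded below. Thus~\eqref{eq:old} prescribes at least order $N^4\log N$ iterations.

The logarithm in~\cite[Corollary~3]{Liao} contains the factor $J_N(0;B)^{1/2}\gtrsim N^{3/2}$, and its other factors are bounded below. The logarithm in~\cite[Corollary~4]{Liao} contains $(L/\mu)^{1/2}$. These bounds are therefore at least of order $N^4\log N$ for PGDM and $N^2\log N$ for FGM. The remaining rows of Table~\ref{tab} follow from Theorems~\ref{thm:main} and~\ref{thm:pg} with $\varepsilon$ fixed.

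The benchmark matrix printed in~\cite{Fed} has eigenvalues $1$ and $0.5$. It has $r=\bar r=1$, so the constant iteration counts apply to it as well.

\section{Conclusions}

We have given a stopping criterion for input-constrained MPC of controllable plants with spectral radius at most one. For a fixed, sufficiently long horizon, its accuracy threshold is independent of the horizon and the initial state. With an adapted horizon and Jordan blocks of equal size on the unit circle, a fixed number of PGDM iterations, or of FGM iterations followed by one correction step, gives global asymptotic stability and a nearly optimal cost.

The work per iteration still grows with the state, since one gradient costs $O(N)$ operations. The constants have not been optimized or evaluated numerically. State constraints, unbounded input sets, and exponentially unstable plants are not covered.

\begin{thebibliography}{99}
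\bibitem{BM02} A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos, ``The explicit linear quadratic regulator for constrained systems,'' \emph{Automatica}, vol. 38, 2002.
\bibitem{Richter} S. Richter, C. N. Jones, and M. Morari, ``Computational complexity certification for real-time MPC with input constraints based on the fast gradient method,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.
\bibitem{Rubagotti} M. Rubagotti, P. Patrinos, and A. Bemporad, ``Stabilizing linear model predictive control under inexact numerical optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 59, 2014.
\bibitem{Liao} D. Liao-McPherson, T. Skibik, J. Leung, I. Kolmanovsky, and M. M. Nicotra, ``An analysis of closed-loop stability for linear model predictive control based on time-distributed optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 67, 2022. Numbering as in arXiv:2009.12294.
\bibitem{Leung} J. Leung, D. Liao-McPherson, and I. Kolmanovsky, ``A computable plant-optimizer region of attraction estimate for time-distributed linear model predictive control,'' in \emph{Proc. American Control Conf.}, 2021.
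\bibitem{Kara1} A. Karapetyan, E. C. Balta, A. Iannelli, and J. Lygeros, ``On the finite-time behavior of suboptimal linear model predictive control,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2023.
\bibitem{Kara2} A. Karapetyan, E. C. Balta, A. Iannelli, and J. Lygeros, ``Closed-loop finite-time analysis of suboptimal online control,'' arXiv:2312.05607.
\bibitem{Fed} K. Fedorov\'a, Y. Jiang, J. Oravec, C. N. Jones, and M. Kvasnica, ``A generalized stopping criterion for real-time MPC with guaranteed stability,'' arXiv:2309.04444, 2023.
\bibitem{SMR} P. O. M. Scokaert, D. Q. Mayne, and J. B. Rawlings, ``Suboptimal model predictive control (feasibility implies stability),'' \emph{IEEE Trans. Autom. Control}, vol. 44, 1999.
\bibitem{Feller} C. Feller and C. Ebenbauer, ``A stabilizing iteration scheme for model predictive control based on relaxed barrier functions,'' \emph{Automatica}, vol. 80, 2017.
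\bibitem{VanParys} R. Van Parys and G. Pipeleers, ``Real-time proximal gradient method for linear MPC,'' in \emph{Proc. European Control Conf.}, 2018.
\bibitem{Chen} Y. Chen, F. Bullo, and E. Dall'Anese, ``Sampled-data systems: Stability, contractivity and single-iteration suboptimal MPC,'' arXiv:2505.18336, 2025.
\bibitem{GR} L. Gr\"une and A. Rantzer, ``On the infinite horizon performance of receding horizon controllers,'' \emph{IEEE Trans. Autom. Control}, vol. 53, 2008.
\bibitem{Nirenberg} L. Nirenberg, ``On elliptic partial differential equations,'' \emph{Ann. Scuola Norm. Sup. Pisa}, vol. 13, 1959.
\bibitem{SR} P. O. M. Scokaert and J. B. Rawlings, ``Constrained linear quadratic regulation,'' \emph{IEEE Trans. Autom. Control}, vol. 43, 1998.
\bibitem{Megretski} A. Megretski, ``$L_2$ BIBO output feedback stabilization with saturated control,'' in \emph{Proc. IFAC World Congress}, 1996.
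\bibitem{CM} D. Chmielewski and V. Manousiouthakis, ``On constrained infinite-time linear quadratic optimal control,'' \emph{Systems \& Control Letters}, vol. 29, 1996.
\bibitem{BT} A. Beck and M. Teboulle, ``A fast iterative shrinkage-thresholding algorithm for linear inverse problems,'' \emph{SIAM J. Imaging Sciences}, vol. 2, 2009.
\bibitem{Limon} D. Limon, T. Alamo, F. Salas, and E. F. Camacho, ``On the stability of constrained MPC without terminal constraint,'' \emph{IEEE Trans. Autom. Control}, vol. 51, 2006.
\end{thebibliography}

\end{document}
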